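\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\smax}{s_{\max}}
\newcommand{\smin}{s_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Strategy-Proof Near-Stable Matchings for\\ Hospital Residents with Sizes and Large Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of the Hospital Residents problem with sizes (HRS) may have no stable matching. Existence can be restored by perturbing the capacities. However, the known general mechanisms that do so either can be manipulated by the agents or change capacities by a factor as large as the ratio between the largest and the smallest size. We show that this factor is unnecessary when hospitals are large. Suppose that sizes are public and at most $\smax$, that agents list at most $L$ hospitals, and that every capacity is $\Omega(L\,\smax\,\eps^{-2}\log(n/\delta))$, where $n$ is the number of participants. We give a randomised linear-time mechanism that never exceeds a capacity and is strategy-proof for every outcome of its random choices. For any preferences, with probability at least $1-\delta$, its output has no justified envy and is exactly stable once each capacity is reduced by at most an $\eps$ fraction. For lists of arbitrary length, the factor $L$ can be dropped if we bound only the total reduction.

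We also settle the case in which the size of an agent depends on the hospital through a fixed table $\sigma$. For large capacities, bounded lists and failure probability $1/n$, the threshold for the fraction of capacity that a strategy-proof stable mechanism can retain is $1/\rho(\sigma)$, where $\rho(\sigma)$ is the multiplicative distance from $\sigma$ to a table of rank one. Thus, up to a choice of units, HRS is the only such model in which the cost of strategy-proofness vanishes.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the Hospital Residents (HR) setting, agents and hospitals rank each other, and each hospital has a limited number of positions. The agent-proposing algorithm of Gale and Shapley~\cite{GS} owes its wide use to two properties. Its output is stable, so an agent is turned away only by hospitals that are filled with agents they prefer. It is also strategy-proof, so no agent gains by submitting a false list~\cite{DF}.

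In the Hospital Residents setting with sizes (HRS), an agent stands for a group that cannot be separated, such as a refugee family or siblings applying to a day-care centre. Here a stable matching may not exist, and deciding whether one exists is NP-hard~\cite{MM}. There are two main responses to this difficulty.

The first is to weaken stability. Balasundaram, Krishnashree, Limaye and Nasre~\cite{BKLN} study occupancy-stability, under which a hospital refuses any exchange that lowers its occupancy. They obtain such a matching by running the Gale and Shapley algorithm on one size class at a time, starting with the largest. This is strategy-proof, because an agent cannot affect the capacity left for its own class. However, it never uses the way a hospital compares agents of different sizes. A hospital can be filled with its least preferred applicants merely because they are large. The same paper recovers full stability when the hospitals follow a generalised master list, which fixes these comparisons in advance.

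The second response is to keep stability and perturb the capacities. It suffices to change each capacity by at most the largest size $\smax$~\cite{DGI,KI17}, but the resulting mechanism is not strategy-proof. The strategy-proof mechanism of Kawase and Iwasaki~\cite{KI17} counts agents instead of positions. It may change a capacity by a factor of about $\smax/\smin$, however large the hospital is. For singles and couples this factor is already two.

In this work we show that, for large hospitals, exact strategy-proofness is compatible with exact stability under slightly reduced capacities. No master list and no distribution over preferences is assumed. As in~\cite{BKLN}, we reduce the problem to agents of a single size, but we do so by sampling instead of by ordering. We then show that this possibility is special to HRS, by determining the exact loss of capacity when sizes depend on the hospital.

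\subsection{Notation and problem definition}

An HRS \emph{instance} has a set $\A$ of agents and a set $\HH$ of hospitals, and we let $n=|\A|+|\HH|$. Agent $a$ has a positive integer size $s(a)$. We write $s(X)$ for the total size of a set $X$, and $\smax$ and $\smin$ for the largest and smallest size. Hospital $h$ has an integer capacity $q(h)$ and a strictly ordered list $\NN(h)$ of acceptable agents. Let $m=\sum_h|\NN(h)|$. All of these data are public.

Each agent submits a strictly ordered list of some of the hospitals that find it acceptable. These lists form the \emph{profile}. An agent prefers any hospital on its list to being unmatched, and prefers being unmatched to any other hospital.

An \emph{assignment} $M$ gives each agent $a$ a hospital $M(a)$ on its list or leaves it unmatched. We write $M(h)$ for the set of agents at $h$ and $O_M(h)=s(M(h))$ for the occupancy of $h$. The assignment is a \emph{matching} if $O_M(h)\le q(h)$ for all $h$. Agent $a$ \emph{claims} $h$ if it prefers $h$ to its outcome in $M$. A hospital is \emph{claimed} if some agent claims it.

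\begin{definition}[Stable matching~\cite{MM}]\label{def:stable}
Let $q'$ be a capacity vector. A pair $(a,h)$ \emph{blocks} $M$ under $q'$ if $a$ claims $h$ and there is a possibly empty set $X\subseteq M(h)$ of agents ranked below $a$ with $O_M(h)-s(X)+s(a)\le q'(h)$. We say that $M$ is \emph{stable for $q'$} if $O_M(h)\le q'(h)$ for all $h$ and no pair blocks $M$ under $q'$.
\end{definition}

\begin{definition}[Near-stable matching]\label{def:near}
For $0<\beta\le1$, a matching is \emph{$\beta$-near-stable} if it is stable for some integer vector $q'$ with $\beta q(h)\le q'(h)\le q(h)$ for all $h$.
\end{definition}

Only the capacities are approximate in this definition: there is no blocking pair at all under $q'$. In particular, the matching is also first-coalition stable and occupancy-stable for $q'$, as these notions are weaker than stability~\cite{BKLN}.

\begin{definition}[Envy-free assignment]
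An assignment $M$ is \emph{envy-free} if, whenever $a$ claims $h$, hospital $h$ prefers every agent in $M(h)$ to $a$.
\end{definition}

\begin{proposition}\label{prop:ef}
Let $M$ be an envy-free matching. Put $q'(h)=O_M(h)$ if $h$ is claimed and $q'(h)=q(h)$ otherwise. Then $M$ is stable for $q'$.
\end{proposition}

\begin{proof}
If $a$ claims $h$, then the set $X$ in Definition~\ref{def:stable} must be empty, and $h$ has no free position under $q'$.
\end{proof}

\noindent\underline{\emph{Mechanisms:}} For a fixed instance, a mechanism maps profiles to assignments. A deterministic mechanism is \emph{weakly group strategy-proof} if no non-empty set of agents can change their lists so that all of them are strictly better off. A randomised mechanism is \emph{universally} weakly group strategy-proof if it is a distribution over such mechanisms.

Our impossibility result uses a weaker requirement. A randomised mechanism is \emph{strategy-proof} if, for every profile, every agent $a$ and every hospital $h$ on its list, no false list raises the probability that $a$ receives $h$ or better.

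There is always an envy-free matching that is best for all agents, but the mechanism that selects it can be manipulated~\cite{KK}. Fig.~\ref{fig:ex} gives an example. No envy-free matching places $a_2$ or $a_3$ at $h_1$, since $h_1$ would then have to hold both $a_1$ and $a_2$. None places $a_2$ at $h_2$ either, since $h_2$ would then also have to hold $a_3$. So $a_2$ is unmatched. If $a_2$ lists only $h_2$, then everyone receives their first choice. Large capacities alone do not remove this problem, as we can pad each hospital with top-ranked agents who list nothing else.

\begin{figure}[ht]
\begin{align*}
(1)\ a_1&: h_1 & (2)\ a_2&: h_1\succ h_2 & (1)\ a_3&: h_1\succ h_2\\
[2]\ h_1&: a_1\succ a_2\succ a_3 & [2]\ h_2&: a_3\succ a_2
\end{align*}
\caption{An instance in which $a_2$ gains by withholding an unsuccessful application. Sizes are in round brackets and capacities in square brackets.}
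\label{fig:ex}
\end{figure}

\noindent\underline{\emph{Hospital-dependent sizes:}} A \emph{size table} $\sigma$ is a finite matrix of positive integers whose rows are agent types and whose columns are hospital types. In a \emph{$\sigma$-instance}, an agent of type $x$ occupies $\sigma(x,y)$ positions at a hospital of type $y$. The definitions above apply with sizes measured at the hospital concerned.

\begin{definition}[Distortion]
The \emph{distortion} $\rho(\sigma)$ is the least $\rho\ge1$ for which there are positive numbers $u(x)$ and $v(y)$ such that
\begin{equation}\label{eq:rho}
u(x)v(y)/\rho\ \le\ \sigma(x,y)\ \le\ u(x)v(y)\qquad\text{for all }x,y.
\end{equation}
\end{definition}

Thus $\rho(\sigma)=1$ exactly when $\sigma$ has rank one. This is the HRS setting, with each hospital measuring its capacity in its own unit.

\subsection{Our results}\label{sec:results}

Throughout, $0<\eps,\delta<1$, the number $L$ is a positive integer, and $\Lambda=\lceil\ln(6n^2/\delta)\rceil$.

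\smallskip
\noindent\textbf{Strategy-proof near-stable matchings.} Our main result is the following.

\begin{theorem}\label{thm:main}
Consider an HRS instance in which
\begin{equation}\label{eq:large}
q(h)\ \ge\ 400\,L\,\smax\,\Lambda/\eps^2\qquad\text{for every hospital }h.
\end{equation}
There is a universally weakly group strategy-proof mechanism that always outputs a matching and, given its random choices, runs in $O(m+n)$ time. For every profile whose lists have length at most $L$, its output is envy-free and $(1-\eps)$-near-stable with probability at least $1-\delta$.
\end{theorem}

Some lower bound on the capacities is unavoidable, since near-stability is plain stability when all capacities are below $1/\eps$. Our bound depends only logarithmically on the number of hospitals. Taking $L=1$ in the next theorem also removes the dependence on the length of the lists.

\begin{theorem}\label{thm:long}
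Assume~\eqref{eq:large}. For every profile, with lists of any length, the output $M$ of the same mechanism has the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $M$ is envy-free, and it is stable for some $q'\le q$ with $\sum_h q'(h)\ge(1-\eps)\sum_h q(h)$.
\item[(ii)] Every agent weakly prefers $M$ to every envy-free assignment that respects the capacities $(1-\eps)q$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Hospital-dependent sizes.} For every size table, we find the threshold for the fraction of capacity that can be retained.

\begin{theorem}\label{thm:table}
Let $\sigma$ be a size table with distortion $\rho$.
\begin{enumerate}
\item[(i)] There is a constant $C_\sigma$ with the following property. Every $\sigma$-instance whose capacities are at least $C_\sigma L\Lambda/\eps^2$ has a universally weakly group strategy-proof mechanism that always outputs a matching. For every profile with lists of length at most $L$, this matching is envy-free and $\frac{1-\eps}{\rho}$-near-stable with probability at least $1-\delta$.
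\item[(ii)] Let $1/\rho<\beta\le1$. There are arbitrarily large $\sigma$-instances, with $O(1)$ hospitals and all capacities $\Omega(n)$, on which the following holds. For every strategy-proof randomised mechanism, there is a profile with lists of length at most two at which the output fails to be $\beta$-near-stable with probability greater than $1/n$.
\end{enumerate}
The hidden constants in (ii) depend only on $\sigma$ and $\beta$.
\end{theorem}

Part (i) with $L=2$ and $\delta=1/n$ applies to all sufficiently large instances of part (ii), so the two bounds match. As an example, the table with rows $(1,s)$ and $(s,1)$ has distortion $s$. It describes families that need two services, where each hospital is short of only one of them. For this table it is asymptotically optimal to treat every agent as having size $s$. For HRS with the same two sizes, the loss tends to zero.

\subsection{Related work}\label{sec:related}

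McDermid and Manlove~\cite{MM} proved the hardness of HRS and proposed the relaxation studied in~\cite{BKLN}. Rodr\'iguez and Manlove~\cite{RM} and Hu and Plaxton~\cite{HP} consider further relaxations. For sizes one and two, Delacr\'etaz~\cite{Del} shows that one cannot always both avoid waste and keep the instability at each hospital bounded. Delacr\'etaz, Kominers and Teytelboym~\cite{DKT} give a strategy-proof mechanism for multidimensional sizes, under a fairness condition weaker than envy-freeness.

Stability under perturbed capacities was studied by Dean, Goemans and Immorlica~\cite{DGI} for sizes, and by Nguyen and Vohra~\cite{NV} for couples. The work closest to ours is that of Kawase and Iwasaki~\cite{KI17}, whose budget model allows hospital-dependent sizes. Apart from two special classes of hospital utilities, their strategy-proof guarantee is a factor of about $\smax/\smin$. It corresponds to choosing a constant $u$ in~\eqref{eq:rho}. Theorem~\ref{thm:table} shows that, for large capacities, one may choose the best $u$ and cannot do better. Table~\ref{tab:summary} compares these results for HRS. In~\cite{KI18}, the same authors instead allow blocking coalitions that raise a hospital's utility by a bounded factor. That notion gives no protection to an individual agent with high priority.

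\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Mechanism & Strategy-proof & Guarantee\\
\midrule
One size class at a time~\cite{BKLN} & yes & occupancy-stable\\
Overfilling by one agent~\cite{DGI,KI17} & no & stable, capacities changed by at most $\smax$\\
Counting agents~\cite{KI17} & yes & stable, capacities changed by a factor $\approx\smax/\smin$\\
Theorem~\ref{thm:main} & yes & stable, capacities changed by at most an $\eps$ fraction\\
\bottomrule
\end{tabular}
\caption{Mechanisms for HRS. The first three are deterministic. The last guarantee assumes~\eqref{eq:large} and lists of length at most $L$, and holds with probability at least $1-\delta$.}
\label{tab:summary}
\end{table}

For unit sizes, Kannan, Morgenstern, Roth and Wu~\cite{KMRW} use differentially private cutoffs to compute envy-free matchings that leave few positions empty and favour the hospitals. Their mechanism is approximately strategy-proof. The noise that we add to capacities is in the same spirit, although it plays no role in our incentive guarantee.

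We use several other known ideas. The description of envy-free assignments by cutoffs is standard~\cite{AL,KK}. Setting thresholds from a random sample comes from auction design~\cite{GHKSW}. The cycle in the proof of Lemma~\ref{lem:free} is a stable improvement cycle in the sense of Erdil and Ergin~\cite{EE}, and our use of that lemma resembles sampling arguments for LP-type problems~\cite{GW}.

\section{Our algorithm}\label{sec:algo}

We sample each agent with probability proportional to its size. Each sampled agent then stands for $\smax$ positions, whatever its own size, so the sample is an ordinary HR instance. We run the Gale and Shapley algorithm on the sample and apply the resulting cutoffs to everyone. Sampled agents face a strategy-proof algorithm, and the other agents cannot influence the cutoffs. Since all agents face the same cutoffs, there is no envy.

The work lies in estimating the occupancies. The cutoffs depend on the sample, and a union bound over all cutoff vectors would need capacities that grow linearly with the number of hospitals. In Section~\ref{sec:occ} we show that the bias in the sample comes from at most one agent per hospital, which we call its guard. In Section~\ref{sec:guards} we show that a little noise stops many guards from gathering at one hospital. The estimates in this section do not use the integrality of sizes or capacities.

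\medskip
\noindent\textbf{Cutoffs.} A \emph{cutoff vector} $c$ has an integer $c(h)\in\{0,\dots,|\NN(h)|\}$ for each hospital. An agent is \emph{eligible} at $h$ if it is among the first $c(h)$ agents of $\NN(h)$. The assignment $M_c$ sends each agent to the best hospital on its list at which it is eligible, if there is one.

Every $M_c$ is envy-free. Conversely, an envy-free assignment $M$ equals $M_c$, where $c(h)$ is the position of the worst agent of $M(h)$, or $0$ if $M(h)$ is empty. If $c\ge c'$, then every agent weakly prefers $M_c$ to $M_{c'}$, and an agent can improve only by moving to a hospital whose cutoff has grown. Hence
\begin{equation}\label{eq:mono}
c\ge c'\ \text{ and }\ c(h)=c'(h)\quad\Longrightarrow\quad M_c(h)\subseteq M_{c'}(h).
\end{equation}

Let $S\subseteq\A$, and give each hospital a number $k(h)\ge0$ of \emph{seats}. We call $c$ \emph{$(S,k)$-feasible} if $|M_c(h)\cap S|\le k(h)$ for all $h$. The zero vector is feasible, and by~\eqref{eq:mono} so is the coordinatewise maximum of two feasible vectors. Therefore there is a greatest feasible vector, which we denote by $c(S,k)$. Note that $M_{c(S,k)}$ assigns all agents, and not only those in $S$.

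If $c(h)<|\NN(h)|$, we call the agent in position $c(h)+1$ of $\NN(h)$ the \emph{guard} of $h$. Every claimed hospital has a guard, because an agent that claims $h$ is not eligible there.

\begin{proposition}\label{prop:guard}
Let $c=c(S,k)$. If $h$ has a guard, then $|M_c(h)\cap S|=k(h)$, and the guard belongs to $S$ and claims $h$. The restriction of $M_c$ to $S$ is the agent-optimal stable matching of the HR instance with agents $S$ and capacities $k$.
\end{proposition}

\begin{proof}
Increasing $c(h)$ by one destroys feasibility. The only possible effect of this change is that the guard moves to $h$, which gives the first statement. So the restriction is envy-free and every claimed hospital is full, that is, the restriction is stable. Any stable matching of the HR instance is envy-free on $S$, so it is induced on $S$ by a feasible vector $c'$. Since $c'\le c$, the restriction is agent-optimal.
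\end{proof}

Thus $c(S,k)$ can be read off from one run of the agent-proposing algorithm. The guard of $h$ is the best agent of $S$ that claims $h$, and $c(h)=|\NN(h)|$ if there is no such agent.

\medskip
\noindent\textbf{The mechanism.} We put
\[
p(a)=\frac{s(a)}{\smax},\qquad Q(h)=\frac{q(h)}{\smax},\qquad K(h)=\Big\lfloor\Big(1-\frac\eps4\Big)Q(h)\Big\rfloor,\qquad J=\Big\lceil\frac{32L}{\eps}\Big\rceil,\qquad\theta=\frac{J}{J+1},
\]
and we write $p(T)=\sum_{a\in T}p(a)$. Condition~\eqref{eq:large} now reads $L\Lambda\le\eps^2Q(h)/400$. Algorithm~\ref{alg} gives the mechanism. All of its random choices are independent.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Statex \textbf{Input:} an HRS instance, a profile, and parameters $\eps$ and $L$
\State put each agent $a$ in $S$ with probability $p(a)$
\For{$h\in\HH$}
\State draw $Z(h)$ with $\Pr[Z(h)=i]=(1-\theta)\theta^i$ for $i=0,1,2,\dots$
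\State $k(h)\gets\max\{0,K(h)-Z(h)\}$
\EndFor
\State let $M$ be the agent-optimal stable matching of $S$, with unit sizes and capacities $k$\label{line:gs}
\State $c\gets c(S,k)$
\For{$a\in\A\setminus S$, in a fixed order}\label{line:loop}
\State assign $a$ to its best listed $h$, if any, at which it is eligible and $O_M(h)+s(a)\le q(h)$
\EndFor
\State return $M$
\end{algorithmic}
\caption{Gale and Shapley algorithm on a size-proportional sample}
\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:sp}
Algorithm~\ref{alg} is universally weakly group strategy-proof and always outputs a matching. Given $S$ and $Z$, it runs in $O(m+n)$ time. If $M_c$ is a matching, then the output is $M_c$.
\end{lemma}

\begin{proof}
After line~\ref{line:gs}, the occupancy of $h$ is at most $k(h)\smax\le q(h)$, and the final loop respects the capacities. If $M_c$ is a matching, then by induction along the loop every agent $a$ receives $M_c(a)$. The running time is that of the Gale and Shapley algorithm, plus a scan of the lists.

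The distribution of $S$ and $Z$ does not depend on the profile, so we fix them. Suppose that a non-empty set $F$ of agents misreports. In an HR instance, the agent-optimal stable mechanism is weakly group strategy-proof~\cite{DF,HK}. The outcomes of the agents in $S$ depend only on the lists submitted by $S$. So if $F$ meets $S$, some member of $F\cap S$ does not strictly gain. If $F$ avoids $S$, then $c$ is unchanged, and the first member of $F$ considered in line~\ref{line:loop} has the same hospitals available as before. Its true list already selects the best of them.
\end{proof}

\subsection{Estimating the occupancy of a hospital}\label{sec:occ}

We call an agent \emph{free} under a cutoff vector $c$ if it is unmatched in $M_c$ and is not a guard. For a fixed profile, this depends only on $c$.

\begin{lemma}\label{lem:free}
Let $c=c(S,k)$. If $S'$ differs from $S$ only in agents that are free under $c$, then $c(S',k)=c$.
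\end{lemma}

\begin{proof}
We have $M_c(h)\cap S'=M_c(h)\cap S$ for every $h$. Hence $c$ is $(S',k)$-feasible, and $c'=c(S',k)$ satisfies $c'\ge c$. Suppose that $H'=\{h: c'(h)>c(h)\}$ is non-empty.

Every hospital in $H'$ has a guard under $c$. By Proposition~\ref{prop:guard}, $M_c$ therefore places exactly $\sum_{h\in H'}k(h)$ agents of $S'$ in $H'$. An agent that moves when we pass from $M_c$ to $M_{c'}$ moves to a hospital of $H'$. So these agents are still in $H'$ under $M_{c'}$, and they take all of its seats. Consequently, every agent of $S'$ that moves was already in $H'$ under $M_c$.

Let $h\in H'$ and let $a_h$ be its guard under $c$. This agent is in $S$ and is not free, so it is in $S'$. It claims $h$ in $M_c$ and is eligible at $h$ under $c'$, so it moves. Hence $M_c(a_h)\in H'$. The map $h\mapsto M_c(a_h)$ thus has a cycle in $H'$. The guards of the hospitals on this cycle are distinct, since $M_c$ places them at distinct hospitals.

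Now increase $c$ by one at each hospital $h$ of the cycle. Each $a_h$ moves to $h$, and nobody else moves. Every hospital on the cycle gains one agent of $S$ and loses one. The new vector is $(S,k)$-feasible, which contradicts the maximality of $c$.
\end{proof}

Lemma~\ref{lem:free} concerns unmatched agents. To apply it to the agents at a hospital, we remove that hospital. Fix $h$ and $t\in\{0,\dots,|\NN(h)|\}$. Let $U$ be the set of agents that list $h$ and are among the first $t$ agents of $\NN(h)$. The \emph{cut market} $G_{h,t}$ is obtained by deleting $h$ and, for each agent of $U$, deleting from its list all hospitals that follow $h$. The lists of the other hospitals are unchanged.

Given $S$ and $k$, let $d$ be the greatest $(S,k)$-feasible vector of $G_{h,t}$. Let $V_{h,t}$ be the set of agents of $U$ that $d$ leaves unmatched, and let $W_{h,t}$ be the set of agents of $V_{h,t}$ that are guards under $d$. By Proposition~\ref{prop:guard}, $W_{h,t}\subseteq S$.

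\begin{lemma}\label{lem:cut}
Let $c=c(S,k)$ and $t=c(h)$. Then $M_c(h)=V_{h,t}$, and $W_{h,t}$ is the set of guards in $M_c(h)$.
\end{lemma}

\begin{proof}
Take any cutoff vector of $G_{h,t}$ and extend it by the value $t$ at $h$. The assignments induced in the two markets agree, except that the unmatched agents of $U$ go to $h$. So the restriction of $c$ is feasible in $G_{h,t}$, and the extension $\bar d$ of $d$ satisfies $\bar d\ge c$. By~\eqref{eq:mono} we have $M_{\bar d}(h)\subseteq M_c(h)$. Hence $\bar d$ is feasible in the original market, and $\bar d=c$. Both statements follow, since the guard of $h$ itself is not in $M_c(h)$.
\end{proof}

We call a set $T$ of agents \emph{well sampled} if $\big|\sqrt{|T\cap S|}-\sqrt{p(T)}\big|\le\sqrt{2\Lambda}$. For a fixed set $T$ with $\mu=p(T)$, the Chernoff bounds give
\[
\Pr\big[\,|T\cap S|<\mu-\sqrt{2\mu\Lambda}\,\big]\le e^{-\Lambda},\qquad
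\Pr\big[\,|T\cap S|>\mu+\sqrt{2\mu\Lambda}+\Lambda\,\big]\le e^{-\Lambda}.
\]
So a fixed set is well sampled with probability at least $1-2e^{-\Lambda}$. If $T$ is well sampled and one of $|T\cap S|$ and $p(T)$ is at most $Q(h)$, then~\eqref{eq:large} gives
\begin{equation}\label{eq:dev}
\big|\,|T\cap S|-p(T)\,\big|\ \le\ 2\sqrt{2\Lambda Q(h)}+2\Lambda\ \le\ 0.15\,\eps\,Q(h).
\end{equation}

\begin{lemma}\label{lem:sampled}
For fixed $h$ and $t$, the random set $V_{h,t}\setminus W_{h,t}$ is well sampled with probability at least $1-2e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Fix $Z$ and a possible value $d_0$ of $d$. By Lemma~\ref{lem:free} applied to $G_{h,t}$, the event $d=d_0$ does not depend on which of the agents free under $d_0$ belong to $S$. Conditioned on this event, these agents are therefore still sampled independently, with their original probabilities. Moreover, $V_{h,t}\setminus W_{h,t}$ is then a fixed set of free agents. So the bound holds conditionally for each $Z$ and $d_0$, and hence unconditionally.
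\end{proof}

\subsection{Bounding the number of guards at a hospital}\label{sec:guards}

A guard takes a whole seat at the hospital it is matched to, even if it is small, and it need not be accompanied by any unsampled agents. There are at most $|\HH|$ guards, which is enough for Theorem~\ref{thm:long}. For Theorem~\ref{thm:main} we must show that no single hospital receives many of them. The idea is that an agent guards a given hospital for only one value of the noise there, whereas it stays rejected for all larger values.

\begin{lemma}\label{lem:seats}
Let $k'\le k$, $c=c(S,k)$ and $c'=c(S,k')$. Every agent unmatched in $M_c$ is unmatched in $M_{c'}$, and at most $\sum_g(k(g)-k'(g))$ further agents of $S$ are unmatched in $M_{c'}$.
\end{lemma}

\begin{proof}
The vector $c'$ is $(S,k)$-feasible, so $c'\le c$. This gives the first statement. If a hospital $g$ has a guard under $c'$, then it holds $k'(g)$ agents of $S$ in $M_{c'}$. Otherwise $c'(g)=c(g)$, and $M_c(g)\subseteq M_{c'}(g)$ by~\eqref{eq:mono}. In both cases, the number of agents of $S$ at $g$ falls by at most $k(g)-k'(g)$.
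\end{proof}

\begin{lemma}\label{lem:few}
Suppose that all agents' lists have length at most $L$, and fix $h$ and $t$. Let $\mathcal E$ be the event that $Z(g)\le K(g)$ for all $g$ and $|V_{h,t}\cap S|\le K(h)$. Then
\[
\Pr\big[\,\mathcal E\text{ and }|W_{h,t}|>\eps Q(h)/2\,\big]\le e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
We fix $S$, so that only $Z$ is random. We work in $G_{h,t}$ and write $V$ and $W$ for $V_{h,t}$ and $W_{h,t}$. Let $\bar K=K(h)+J\Lambda$.

Take a set $T=\{a_1,\dots,a_\Lambda\}$ of $\Lambda$ agents of $S$, and distinct hospitals $g_1,\dots,g_\Lambda$ with $g_i$ on the list of $a_i$. Let $\mathcal F$ be the set of noise vectors $Z$ for which $\mathcal E$ holds, $T\subseteq V$, and $a_i$ is the guard of $g_i$ for every $i$.

We first show that two vectors $Z,Z'\in\mathcal F$ that agree outside $\{g_1,\dots,g_\Lambda\}$ are equal. Let $k,k'$ be their seat vectors and $d,d'$ their greatest feasible vectors. Since $a_i$ guards $g_i$ in both cases, $d(g_i)=d'(g_i)$. Consider the coordinatewise maximum of $d$ and $d'$. By~\eqref{eq:mono}, it places at most $\min\{k(g_i),k'(g_i)\}$ agents of $S$ at $g_i$, and at most $k(g)=k'(g)$ at any other hospital $g$. It is thus feasible for both seat vectors, so $d=d'$. Each $g_i$ has a guard, so Proposition~\ref{prop:guard} gives $k(g_i)=k'(g_i)$. On $\mathcal E$ the seats determine the noise, and hence $Z=Z'$.

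Given $Z\in\mathcal F$ and $(j_1,\dots,j_\Lambda)\in\{0,\dots,J-1\}^\Lambda$, form a new noise vector by adding $j_i$ to $Z(g_i)$ for every $i$. By the previous paragraph, this map is injective. Since $\theta^J\ge1/e$, the new vector is at least $e^{-\Lambda}$ times as likely as $Z$. It removes at most $J\Lambda$ seats, so by Lemma~\ref{lem:seats} it satisfies $T\subseteq V$ and $|V\cap S|\le\bar K$. Therefore
\[
\Pr[Z\in\mathcal F]\ \le\ (e/J)^\Lambda\,\Pr\big[\,T\subseteq V\text{ and }|V\cap S|\le\bar K\,\big].
\]

Suppose that $\mathcal E$ holds and $T\subseteq W$. A guard lists the hospital that it guards, and a hospital has at most one guard. So $Z\in\mathcal F$ for one of at most $L^\Lambda$ choices of $g_1,\dots,g_\Lambda$. Summing over these choices and over all sets $T$, we get
\[
\mathbb E\left[\binom{|W|}{\Lambda}\mathbf 1_{\mathcal E}\right]
\le\Big(\frac{eL}{J}\Big)^{\Lambda}\,\mathbb E\left[\binom{|V\cap S|}{\Lambda}\mathbf 1_{|V\cap S|\le\bar K}\right]
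\le\frac1{\Lambda!}\Big(\frac{eL\bar K}{J}\Big)^{\Lambda}.
\]
Let $x=e^2L\bar K/J$. If $|W|\ge\Lambda+x$, then $\binom{|W|}{\Lambda}\ge x^\Lambda/\Lambda!$. By Markov's inequality, this happens together with $\mathcal E$ with probability at most $e^{-\Lambda}$. Finally,
\[
\Lambda+x\ \le\ \frac{8LK(h)}{J}+9L\Lambda\ \le\ \frac{\eps Q(h)}4+\frac{9\eps^2Q(h)}{400}\ \le\ \frac{\eps Q(h)}2.\qedhere
\]
\end{proof}

\subsection{Stability of the output}\label{sec:final}

We now combine these estimates.

\begin{lemma}\label{lem:final}
Assume~\eqref{eq:large} and fix a profile. With probability at least $1-\delta$, the vector $c$ computed by Algorithm~\ref{alg} satisfies the following, where $H^+$ is the set of hospitals claimed in $M_c$.
\begin{enumerate}
\item[(a)] $M_c$ is a matching.
\item[(b)] Every agent weakly prefers $M_c$ to every envy-free assignment that respects the capacities $(1-\eps)q$.
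\item[(c)] $\sum_{h\in H^+}O_{M_c}(h)\ge(1-\eps)\sum_{h\in H^+}q(h)$.
\item[(d)] If all agents' lists have length at most $L$, then $O_{M_c}(h)\ge(1-\eps)q(h)$ for every $h\in H^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:mono}, there is a greatest cutoff vector $c^*$ whose assignment respects the capacities $(1-\eps)q$. It does not depend on the random choices. Consider the following events.
\begin{enumerate}
\item[(E1)] $Z(h)<(J+1)\Lambda$ for every $h$.
\item[(E2)] $M_{c^*}(h)$ is well sampled for every $h$.
\item[(E3)] $V_{h,t}\setminus W_{h,t}$ is well sampled for all $h$ and $t$.
\item[(E4)] If all lists have length at most $L$, then the event bounded in Lemma~\ref{lem:few} occurs for no $h$ and $t$.
\end{enumerate}
We have $\Pr[Z(h)\ge(J+1)\Lambda]=\theta^{(J+1)\Lambda}\le e^{-\Lambda}$, and there are at most $n^2$ pairs $(h,t)$. By Lemmas~\ref{lem:sampled} and~\ref{lem:few}, the probability that one of the four events fails is at most $(n+2n+2n^2+n^2)e^{-\Lambda}\le\delta$. Assume that all four hold.

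Since $J+1\le34L/\eps$, event (E1) gives $K(h)-Z(h)\ge(1-\eps/4)Q(h)-35L\Lambda/\eps$. By~\eqref{eq:large}, it follows that $Z(h)\le K(h)$ and
\begin{equation}\label{eq:seats}
(1-0.35\,\eps)\,Q(h)\ \le\ k(h)\ \le\ (1-0.25\,\eps)\,Q(h)\qquad\text{for every }h.
\end{equation}

By (E2) and~\eqref{eq:dev}, we have $|M_{c^*}(h)\cap S|\le(1-0.85\,\eps)Q(h)\le k(h)$ for every $h$. So $c^*$ is $(S,k)$-feasible, and $c\ge c^*$. Every assignment in (b) is induced by a vector that is at most $c^*$, and (b) follows.

Now fix $h$ and let $t=c(h)$. Put $T=V_{h,t}\setminus W_{h,t}$ and $w(h)=|W_{h,t}|$. By Lemma~\ref{lem:cut}, $M_c(h)$ consists of $T$ and $w(h)$ guards, and the guards are in $S$. Hence $|T\cap S|+w(h)\le k(h)$. By (E3), \eqref{eq:dev} and~\eqref{eq:seats},
\[
p(M_c(h))\ \le\ p(T)+w(h)\ \le\ k(h)+0.15\,\eps\,Q(h)\ \le\ Q(h).
\]
Multiplying by $\smax$ proves (a).

If $h\in H^+$, then $h$ has a guard, so $|T\cap S|+w(h)=k(h)$. In this case
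\begin{equation}\label{eq:lower}
p(M_c(h))\ \ge\ p(T)\ \ge\ k(h)-w(h)-0.15\,\eps\,Q(h)\ \ge\ (1-\eps/2)\,Q(h)-w(h).
\end{equation}
A hospital with a guard is claimed, so there are at most $|H^+|$ guards. Hence $\sum_{h}w(h)\le|H^+|\le\sum_{h\in H^+}\eps Q(h)/2$, and summing~\eqref{eq:lower} over $H^+$ proves (c).

Finally, the event $\mathcal E$ of Lemma~\ref{lem:few} holds for $h$ and $t=c(h)$. If all lists have length at most $L$, then (E4) gives $w(h)\le\eps Q(h)/2$, and~\eqref{eq:lower} proves (d).
\end{proof}

When (a) holds, Lemma~\ref{lem:sp} shows that the output is the envy-free matching $M_c$. By Proposition~\ref{prop:ef}, it is stable once each claimed hospital has its capacity reduced to its occupancy. Together with Lemma~\ref{lem:sp}, part (d) establishes Theorem~\ref{thm:main}. Parts (b) and (c) establish Theorem~\ref{thm:long}.

\section{The threshold for hospital-dependent sizes}\label{sec:table}

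In this section we prove Theorem~\ref{thm:table}. We begin with a dual description of the distortion, which also shows that the minimum in its definition is attained.

\begin{lemma}\label{lem:cycle}
For $\rho\ge1$, the system~\eqref{eq:rho} has a positive solution if and only if every sequence of types $x_1,y_1,\dots,x_r,y_r$, with $x_{r+1}=x_1$, satisfies
\[
\prod_{j=1}^r\frac{\sigma(x_j,y_j)}{\sigma(x_{j+1},y_j)}\ \le\ \rho^r.
\]
\end{lemma}

\begin{proof}
Put $\pi(x)=\ln u(x)$ and $\pi(y)=-\ln v(y)$. Then~\eqref{eq:rho} becomes
\[
\pi(y)-\pi(x)\le-\ln\sigma(x,y),\qquad\pi(x)-\pi(y)\le\ln\sigma(x,y)+\ln\rho.
\]
A system of difference constraints is solvable exactly when its constraint graph has no closed walk of negative length. This is the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}(i)]
Take $u$ and $v$ satisfying~\eqref{eq:rho} with $\rho=\rho(\sigma)$, and let $C_\sigma=400\max_xu(x)\max_yv(y)$. Run Algorithm~\ref{alg} with size $u(x)$ for each agent of type $x$ and capacity $q(h)/v(y)$ for each hospital $h$ of type $y$. Condition~\eqref{eq:large} holds, and Lemma~\ref{lem:sp} gives the incentive property.

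By the upper bound in~\eqref{eq:rho}, the output always respects the true capacities. By Lemma~\ref{lem:final} and the lower bound in~\eqref{eq:rho}, with probability at least $1-\delta$ it is envy-free and every claimed hospital $h$ has true occupancy at least $(1-\eps)q(h)/\rho$. Proposition~\ref{prop:ef} applies unchanged to $\sigma$-instances and completes the proof.
\end{proof}

We turn to part (ii). The idea is to build a chain of hospitals along which rejections multiply. If a certain group of agents applies to the first hospital, the resulting rejections shut that group out of both of its choices. We then show, one agent at a time, that a strategy-proof mechanism must nevertheless keep the group matched.

Fix $\beta$ with $1/\rho(\sigma)<\beta\le1$. By Lemma~\ref{lem:cycle} applied to $1/\beta$, there is a cyclic sequence $x_1,y_1,\dots,x_r,y_r$ for which the numbers
\[
\gamma_j=\frac{\beta\,\sigma(x_j,y_j)}{\sigma(x_{j+1},y_j)}
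\]
satisfy $\gamma_1\cdots\gamma_r>1$. Extend the sequence periodically. Let $R=\lceil2/\beta\rceil$, and choose a multiple $f\ge2$ of $r$ with $\gamma_1\cdots\gamma_f>R+1$. Let $z$ be the largest entry of $\sigma$.

For an integer $N$, put $N_1=N$ and $N_{j+1}=\lfloor\gamma_jN_j\rfloor-2z$ for $1\le j\le f$. Then $N_{j+1}=\gamma_1\cdots\gamma_jN-O(1)$. We take $N\ge z$ large enough that every $N_j$ is positive and $N_{f+1}\ge(R+1)N$.

\smallskip
\noindent\textbf{Hospitals.} For $1\le j\le f$, hospital $h_j$ has type $y_j$ and capacity $N_j\sigma(x_j,y_j)$. One more hospital $g$ has type $y_1$ and capacity $RN\sigma(x_1,y_1)$.

\smallskip
\noindent\textbf{Agents.} For $2\le j\le f$, the group $A_j$ has $N_j+z$ agents of type $x_j$. There are three further groups, all of type $x_1=x_{f+1}$. These are $B=\{b_1,\dots,b_N\}$, $D=\{d_1,\dots,d_N\}$, and a group $C$ of $RN+z$ agents. We write $A_{f+1}=C\cup B$, so that $|A_{f+1}|\le N_{f+1}+z$.

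\smallskip
\noindent\textbf{Preferences.} The lists are shown in Fig.~\ref{fig:lb}. Within a group, hospitals rank agents by increasing index. Each agent of $B\cup D$ submits either a short or a long list, and all other lists are fixed.

\begin{figure}[ht]
\begin{align*}
A_j&: h_{j-1}\succ h_j\quad(2\le j\le f) & h_1&: B\succ D\succ A_2\\
C&: h_f\succ g & h_j&: A_j\succ A_{j+1}\quad(2\le j<f)\\
B&: h_f\ \text{ (short)},\quad h_f\succ h_1\ \text{ (long)} & h_f&: A_f\succ C\succ B\\
D&: g\ \text{ (short)},\quad h_1\succ g\ \text{ (long)} & g&: C\succ D
\end{align*}
\caption{Preference lists in the proof of Theorem~\ref{thm:table}(ii).}
\label{fig:lb}
\end{figure}

The instance has $f+1$ hospitals, $n=\Theta(N)$, and all capacities are $\Theta(N)$. Since $|A_{j+1}|\le\gamma_jN_j-z$ and $\beta R\ge2$, we have
\begin{equation}\label{eq:light}
|A_{j+1}|\,\sigma(x_{j+1},y_j)\le\beta q(h_j)-z\quad(1\le j\le f),\qquad|D|\,\sigma(x_1,y_1)\le\beta q(g)-z.
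\end{equation}
We say that an agent \emph{wants} $h$ if it is matched to $h$ or claims $h$.

\begin{claim}\label{cl:facts}
Let $M$ be a $\beta$-near-stable matching and $h$ a hospital.
\begin{enumerate}
\item[(a)] If $a$ claims $h$, then $M(h)$ contains fewer than $z$ agents ranked below $a$, and none of them has the type of $a$.
\item[(b)] If $O_M(h)\le\beta q(h)-z$, then $h$ is not claimed.
\item[(c)] Let $F$ be a set of agents of one type that all want $h$ and have total size at least $q(h)$ at $h$. Then $M(h)$ contains fewer than $z$ agents ranked below all of $F$, and none of them has that type.
\end{enumerate}
\end{claim}

\begin{proof}
Let $M$ be stable for $q'$, where $\beta q\le q'\le q$. Suppose that $a$ claims $h$ and has size $s\le z$ there. As $(a,h)$ does not block, the agents of $M(h)$ ranked above $a$ occupy more than $q'(h)-s$ positions. This gives (b). It also shows that those ranked below $a$ occupy fewer than $s$ positions, which gives (a). For (c), if $M(h)$ contains an agent ranked below all of $F$, then it has no room for the whole of $F$. So some agent of $F$ claims $h$, and (a) applies.
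\end{proof}

\begin{lemma}\label{lem:start}
If all agents of $B\cup D$ submit short lists, then every $\beta$-near-stable matching $M$ places $b_N$ at $h_f$.
\end{lemma}

\begin{proof}
We show by induction that $A_{j+1}\subseteq M(h_j)$ for $j=1,\dots,f$. First, $M(h_j)\subseteq A_{j+1}$. For $j=1$ this holds because nobody else lists $h_1$, and for $j>1$ it holds because $A_j\subseteq M(h_{j-1})$. By~\eqref{eq:light} and Claim~\ref{cl:facts}(b), $h_j$ is not claimed. Since it is the first choice of every agent of $A_{j+1}$, all of them are matched to it.
\end{proof}

\begin{lemma}\label{lem:switch}
Suppose that all agents of $B$ submit long lists, and let $M$ be $\beta$-near-stable.
\begin{enumerate}
\item[(i)] If $b_1\in M(h_f)$, then every agent of $D$ is matched.
\item[(ii)] If $b_1\notin M(h_f)$, or if all agents of $D$ submit long lists, then no agent of $D$ is matched.
\end{enumerate}
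\end{lemma}

\begin{proof}
In case (i), Claim~\ref{cl:facts}(a) gives $C\subseteq M(h_f)$, so $M(g)\subseteq D$. By~\eqref{eq:light} and Claim~\ref{cl:facts}(b), $g$ is not claimed. Every agent of $D$ lists $g$ and is therefore matched.

Now consider (ii). If $b_1\notin M(h_f)$, then $b_1$ claims $h_f$. By Claim~\ref{cl:facts}(a), no agent of $B$ is at $h_f$, so all of $B$ want $h_1$. If instead all lists in $D$ are long, then all of $D$ want $h_1$. Each of $B$ and $D$ has total size $q(h_1)$ at $h_1$. In both cases, Claim~\ref{cl:facts}(c) shows that fewer than $z$ agents of $A_2$ are at $h_1$.

Suppose that fewer than $z$ agents of $A_j$ are at $h_{j-1}$, where $2\le j\le f$. Then at least $N_j$ of them want $h_j$, and their total size there is at least $q(h_j)$. By Claim~\ref{cl:facts}(c), fewer than $z$ agents of $A_{j+1}$ are at $h_j$. By induction, fewer than $z$ agents of $C\cup B$ are at $h_f$.

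Thus at least $RN$ agents of $C$ claim $h_f$ and want $g$. By Claim~\ref{cl:facts}(a), no agent of $B$ is at $h_f$, so all of $B$ want $h_1$. The groups $B$, $C$ and $D$ have the same type. Applying Claim~\ref{cl:facts}(c) at $g$ and at $h_1$, we conclude that neither hospital holds an agent of $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}(ii)]
Let $a_1,\dots,a_{2N}$ denote the agents $b_N,\dots,b_1,d_1,\dots,d_N$, in this order. For $0\le i\le2N$, let $P_i$ be the profile in which $a_1,\dots,a_i$ submit long lists and the other agents of $B\cup D$ submit short lists. Consider a strategy-proof mechanism whose output is $\beta$-near-stable with probability at least $1-\eta$ at each $P_i$.

Call an agent of $B$ \emph{satisfied} if it is matched to $h_f$, and an agent of $D$ \emph{satisfied} if it is matched. If the true list of $a_i$ is the long one, then being satisfied means receiving the hospital on its short list or better. Strategy-proofness therefore gives
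\begin{equation}\label{eq:sp}
\Pr\nolimits_{P_i}[a_i\text{ is satisfied}]\ \ge\ \Pr\nolimits_{P_{i-1}}[a_i\text{ is satisfied}].
\end{equation}

Let $1\le i<2N$. In a $\beta$-near-stable matching for $P_i$, if $a_i$ is satisfied then so is $a_{i+1}$. For $i<N$ this follows from Claim~\ref{cl:facts}(a), and for $i=N$ it is Lemma~\ref{lem:switch}(i). For $i>N$, Lemma~\ref{lem:switch}(ii) shows that $b_1$ is at $h_f$, and Lemma~\ref{lem:switch}(i) applies again. Hence
\begin{equation}\label{eq:next}
\Pr\nolimits_{P_i}[a_{i+1}\text{ is satisfied}]\ \ge\ \Pr\nolimits_{P_i}[a_i\text{ is satisfied}]-\eta.
\end{equation}

By Lemma~\ref{lem:start}, $a_1$ is satisfied at $P_0$ with probability at least $1-\eta$. Applying~\eqref{eq:sp} and~\eqref{eq:next} alternately, we find that $a_{2N}$ is satisfied at $P_{2N}$ with probability at least $1-2N\eta$. By Lemma~\ref{lem:switch}(ii), this probability is at most $\eta$. Therefore $\eta\ge1/(2N+1)>1/n$.
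\end{proof}

\medskip
\noindent\textbf{Discussion:} For HRS with large capacities and bounded lists, we have shown that giving up a small fraction of each capacity yields exact strategy-proofness and, with high probability, exact stability. For a general size table, with failure probability $1/n$, the threshold for the fraction that can be retained is the reciprocal of the distortion.

Three questions remain open. First, we do not know whether a deterministic strategy-proof mechanism can be $(1-\eps)$-near-stable for HRS with large capacities. Second, the factor $L$ is needed only for Lemma~\ref{lem:few}, and we do not know whether Theorem~\ref{thm:main} holds without it. Third, with equal capacities $q$ our mechanism gives up $O(\sqrt{qL\smax\Lambda})$ positions per hospital, whereas a change of $\smax$ suffices if incentives are ignored. It would be interesting to find the right additive bound. We have not tried to optimise the constant in~\eqref{eq:large}.

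\begin{thebibliography}{99}\small

\bibitem{AL} E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124(5), 2016.

\bibitem{BKLN} H.~Balasundaram, J.~B. Krishnashree, G.~Limaye and M.~Nasre. Stability notions for hospital residents with sizes. arXiv:2506.03638. Preliminary version in \emph{FSTTCS}, 2025.

\bibitem{DGI} B.~C. Dean, M.~X. Goemans and N.~Immorlica. The unsplittable stable marriage problem. In \emph{IFIP TCS}, 2006.

\bibitem{Del} D.~Delacr\'etaz. Stability in matching markets with sizes. Working paper, 2019.

\bibitem{DKT} D.~Delacr\'etaz, S.~D. Kominers and A.~Teytelboym. Matching mechanisms for refugee resettlement. \emph{American Economic Review}, 113(10), 2023.

\bibitem{DF} L.~E. Dubins and D.~A. Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly}, 88(7), 1981.

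\bibitem{EE} A.~Erdil and H.~Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. \emph{American Economic Review}, 98(3), 2008.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), 1962.

\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem{GHKSW} A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks and A.~Wright. Competitive auctions. \emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem{HK} J.~W. Hatfield and F.~Kojima. Group incentive compatibility for matching with contracts. \emph{Games and Economic Behavior}, 67(2), 2009.

\bibitem{HP} Z.~Hu and C.~G. Plaxton. Hospitals/Residents with inseparable couples: Finding a coalition-stable assignment is NP-hard. arXiv:2607.18634, 2026.

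\bibitem{KK} Y.~Kamada and F.~Kojima. Fair matching under constraints: Theory and applications. \emph{Review of Economic Studies}, 91(2), 2024.

\bibitem{KMRW} S.~Kannan, J.~Morgenstern, A.~Roth and Z.~S. Wu. Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). In \emph{SODA}, 2015. arXiv:1407.2640.

\bibitem{KI17} Y.~Kawase and A.~Iwasaki. Near-feasible stable matchings with budget constraints. In \emph{IJCAI}, 2017. arXiv:1705.07643.

\bibitem{KI18} Y.~Kawase and A.~Iwasaki. Approximately stable matchings with budget constraints. In \emph{AAAI}, 2018. arXiv:1711.07359.

\bibitem{MM} E.~J. McDermid and D.~F. Manlove. Keeping partners together: Algorithmic results for the hospitals/residents problem with couples. \emph{Journal of Combinatorial Optimization}, 19(3), 2010.

\bibitem{NV} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108(11), 2018.

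\bibitem{RM} J.~Rodr\'iguez and D.~Manlove. Course allocation with credits via stable matching. arXiv:2505.21229. Preliminary version in \emph{SAGT}, 2025.

\end{thebibliography}

\end{document}
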